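\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\independent{\perp\!\!\!\perp}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\fa{\mathrm{fa}}
\def\bV{\bar V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A graphical criterion for the completeness of shadow variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Identification by shadow variables rests on a conditional independence and a completeness condition. The first can be read from a causal graph, while the second is usually assumed. We give a necessary and sufficient graphical criterion for completeness. It applies to any directed acyclic graph with hidden variables and can be checked in polynomial time. When it fails, no law with positive continuous conditional densities on compact supports is complete. When it holds, and the shadow and hidden variables are continuous, completeness is generic in every smoothness class $C^r$. The criterion is not d-separation: completeness can be impossible although each target variable is associated with the shadow variables given every subset of the other targets. We also determine the whole generic null space of the conditional expectation operator. For categorical variables, a max-flow min-cut theorem gives the number of categories needed, up to a factor that depends only on the size of the graph. These results characterize when external shadow variables identify a set of variables with unrestricted self-connected missingness, and they yield new shadow variable arrangements for mediation analysis.
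\end{abstract}

\section{Introduction}

A variable that drives its own missingness can often be recovered with the help of a shadow variable. The shadow variable must be independent of the missingness given the variable of interest. It must also be \textit{complete}: no nonzero function of the variable of interest may have conditional mean zero given the shadow variable. The same completeness condition underlies nonparametric instrumental variable regression \citep{NP03} and proximal causal inference \citep{MGT18}.

An investigator who has drawn a causal graph can check the independence by d-separation. There has been no corresponding rule for completeness, and hence no general way to tell whether a completeness assumption is even compatible with the graph. This paper provides that rule.

\subsection{Motivating examples}\label{sec:examples}

\citet{NNYRS24} study a mediator $M$ and an outcome $Y$ that are both subject to missingness, with fully observed covariates $X$ and exposure $A$. They develop models with shadow variables upstream, midstream and downstream of $M,Y$. Completeness is assumed model by model, with informal guidance on which paths must be strong and how much variation the shadow variable needs. Two hypothetical variations on their applications show the need for more. Both are conditional on $X,A$.

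\paragraph{Earnings example.} Education $M$ affects earnings $Y$, and both are self-reported. A later administrative record $Z$ is affected by $Y$ and shares an unobserved cause with $Y$. There is no arrow between $M$ and $Z$. Can $Z$ serve as a shadow for $M$ and $Y$ jointly?

\paragraph{Two-wave drinking example.} A student's attitude $M$ affects drinking at two waves, $Y_1$ and $Y_2$, and $Y_1$ affects $Y_2$. Alcohol availability $Z_1$ has an arrow into $Y_1$, and a school record $Z_2$ has an arrow from $Y_2$. No member of $(M,Y_1,Y_2)$ is d-separated from $(Z_1,Z_2)$ by any subset of the other two. Can $(Z_1,Z_2)$, if rich enough, serve as a shadow for all three?

\medskip
The answer to the first question is generically yes. The answer to the second is no, however rich the shadow variables are.

\subsection{Related work}

Shadow variable identification \citep{DH10,MT16} has been extended to several incomplete variables \citep{LMST23}, to mediation \citep{ZGDY24,NNYRS24} and to treatment effects \citep{CMB23,ZWY26}. In this work completeness is an assumption added to the independence model. The graphical criterion of \citet{NBS20} asks for identification at every law, and so excludes self-censoring. \citet{TK24} recover identification for categorical colluders under rank conditions.

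A second literature studies completeness itself. It offers rules for combining completeness with conditional independence \citep{FMR90} and sufficient conditions for particular families of laws \citep{NP03,DH11,HS18}. Closest to our work, \citet{And17} and \citet{CCLN14} show that completeness is generic when no graph constrains the law. A graphical model is typically a negligible subset of all laws, so those results do not decide what happens inside it.

A third literature concerns generic properties of graphical models. Faithfulness is generic for discrete networks \citep{Meek95} and for nonparametric ones \citep{BFM26}. It guarantees that a dependence is present, which is much less than completeness. For linear Gaussian models, trek separation gives the generic rank of a cross-covariance matrix \citep{STD10}, and this settles completeness in those models. \citet{CCX24} relate ranks of probability tables to d-separation under faithfulness and full-rank assumptions. To our knowledge, no criterion for completeness in nonparametric graphical models has been given.

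\subsection{Our contributions}

\subsubsection{On missing data in mediation analysis}

When the missingness of a set of variables may depend on all of them in any way, our criterion decides whether given external shadow variables identify their law (Theorem~\ref{thm:id}). Applied to $(M,Y)$, it shows that the combined shadow variable model of \citet{NNYRS24} can hold with no shadow variable adjacent to the mediator.

\subsubsection{Identification theory in general}

Our main result, Theorem~\ref{thm:main}, shows that a graph makes completeness either impossible or generic, and says which. It also lists all the ways in which completeness generically fails. Theorem~\ref{thm:cat} is the quantitative counterpart for categorical variables. Neither refers to missing data, so both apply to instruments and proxies as well.

\subsection{Overview of the paper}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:criterion} and~\ref{sec:cat} treat continuous and categorical shadow variables. Section~\ref{sec:missing} returns to missing data and the examples, and Section~\ref{sec:discussion} discusses limits. Proofs are in the Appendix.

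\section{Setting}\label{sec:setting}

\subsection{Graph and laws}

Let $G$ be a directed acyclic graph on a finite set $N$ of variables. The \textit{family} $\fa(c)$ consists of $c$ and its parents, and $\fa(K):=\bigcup_{c\in K}\fa(c)$. Partition $N$ into targets $V$, shadow variables $Z$, conditioning variables $W$ and the remainder $L$, with $V$ and $Z$ nonempty. We call members of $L$ \textit{hidden}, whether they are unmeasured or just unused. Write $\bV:=V\cup W$.

Each variable is either \textit{continuous}, with values in $[0,1]$, or \textit{categorical}, with values in a finite subset of $[0,1]$ having at least two points. The value of variable $c$ is $x_c$, and $dx_c$ is the uniform probability measure on its range. A function $f$ is \textit{centered in} $U\subseteq N$ if $\int f\,dx_j=0$ for each $j\in U$.

A \textit{kernel} for $c$ is a strictly positive continuous function $\theta_c(x_{\fa(c)})$ with $\int\theta_c\,dx_c=1$. A collection of kernels $\theta=(\theta_c)_{c\in N}$ gives $(V,W,Z)$ the density
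\[
p=\int\prod_{c\in N}\theta_c\,dx_L .
\]
Fix $r\in\{0,1,\dots,\infty\}$. Let $\Theta$ be the set of collections whose kernels are $C^r$ in their continuous arguments, with the $C^r$ topology. It is an open subset of a complete metric space. A property is \textit{generic} if it holds on a countable intersection of dense open subsets of $\Theta$. By Baire's theorem, such a set is dense.

\subsection{Completeness: initial considerations}

A square-integrable $t(x_{\bV})$ is a \textit{null function} if $\E[t(V,W)\mid Z,W]=0$, that is, if $\int t\,p\,dx_V=0$ almost everywhere. Since $p$ is bounded above and away from zero, square integrability has the same meaning under $p$ and under the uniform measure. We say that \textit{$Z$ is complete for $V$ given $W$} if zero is the only null function.

Completeness is often required among respondents. This is handled by placing the relevant response indicators in $W$. Our conclusions, positive and negative, then hold at each level of those indicators. Hidden variables with no descendant in $V\cup Z\cup W$ play no role and may be removed from $G$.

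\section{A graphical criterion for completeness}\label{sec:criterion}

\subsection{Pruning the graph}

Let $K\subseteq N$, which we think of as a set of kernels. Two members of $K$ are \textit{linked} if their families share a hidden variable. The connected components of this relation are the \textit{blocks} of $K$. A block $B$ is \textit{attached} if $\fa(B)$ meets $Z$, and \textit{detached} otherwise.

A \textit{pruning sequence} starts from $K=N$ and applies the following steps any number of times, in any order. Families are always taken in the original graph.
\begin{description}[nosep,leftmargin=2em,labelindent=1em]
\item[Summing.] Delete from $K$ a member of $V\cup L$ that has no child in $K$.
\item[Dividing.] Delete from $K$ a detached block.
\end{description}
A target $i\in V$ is \textit{stranded} if it has not been summed and $i\notin\fa(K)$.

\paragraph*{The criterion.} We say that \textit{$Z$ covers $V$ given $W$} if no pruning sequence strands a target.

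\medskip
There is no need to search over sequences. For $U\subseteq V$, let $K(U)$ be the set that remains after pruning as far as possible without summing a member of $U$.

\begin{lemma}\label{lem:greedy}
The set $K(U)$ does not depend on the order of the steps, and it is increasing in $U$. Moreover, $Z$ covers $V$ given $W$ if and only if $i\in\fa(K(\{i\}))$ for every $i\in V$.
\end{lemma}

The check thus takes one run of at most $|N|$ steps for each target.

\subsection{Structural null functions}

The steps are named after operations on the density. Put
\[
\Phi_K:=\int\prod_{c\in K}\theta_c\,dx_L .
\]
Consider a pruning sequence that ends at $K$. Let $J$ be the set of summed targets, and let $F$ be the product of $\Phi_B$ over the deleted blocks $B$. As these blocks are detached, $F$ is a positive function of $x_{\bV}$ alone. Appendix~\ref{app:prune} shows that
\begin{equation}\label{eq:prune}
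\int \frac{p}{F}\,dx_J=\Phi_K .
\end{equation}
If $i$ is stranded, the right side is free of $x_i$. Therefore
\begin{equation}\label{eq:null}
t=\frac{s(x_{\bV\setminus J})}{F},\qquad s\text{ square-integrable},\quad \int s\,dx_i=0,
\end{equation}
is a null function. We call the functions (\ref{eq:null}), over all pruning sequences and stranded targets, the \textit{structural null functions}.

The two steps are relatives of the operations that generate Verma constraints \citep{TP02,RERS23}. The restriction here is that we divide only by factors free of $Z$, because only these can be absorbed into $t$.

\subsection{The main result}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $Z$ does not cover $V$ given $W$, then every $\theta\in\Theta$ has a bounded nonzero null function.
\item Suppose the variables in $Z\cup L$ are continuous. For generic $\theta$, the space of null functions is the closed linear span of the structural null functions.
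\end{enumerate}
Hence, when $Z\cup L$ is continuous, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $Z$ covers $V$ given $W$;
\item $Z$ is complete for $V$ given $W$ at some $\theta\in\Theta$;
\item $Z$ is complete for $V$ given $W$ at generic $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

The variables in $V$ and $W$ may be of either type. Part (a) follows from (\ref{eq:null}). Part (b) says that generically there is no other obstruction.

\subsection{A useful technique: all-or-none perturbations}

For (b), we must show that certain functions of $(V,W)$ can be reached by integrating $p$ against functions of $(Z,W)$. We cannot perturb $p$ directly, as that would leave the model. We perturb many kernels at once instead, in such a way that all cross terms vanish.

\begin{lemma}\label{lem:switch}
For all integers $m\ge2$ and $D\ge0$ there are polynomials $\varphi_1,\dots,\varphi_m$ such that, for every polynomial $e$ of degree at most $D$ and every nonempty $T\subseteq\{1,\dots,m\}$,
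\[
\int_0^1 e\prod_{c\in T}\varphi_c\,dx=
\begin{cases}\int_0^1 e\,dx&\text{if }|T|=m,\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}

We distribute these polynomials among the perturbations that share a hidden variable. A term then survives integration over that variable only if it contains all of these perturbations or none. This requirement spreads through each block, and a suitable function of $Z$ excludes ``none.'' One term remains, and we can prescribe it. An induction along pruning sequences shows that such terms supply everything needed.

\subsection{Comments on the criterion}

With a single target, pruning first removes the non-ancestors of $V\cup Z\cup W$ and then the detached blocks. The target is covered exactly when it is joined to $Z$ by a path avoiding $W$ in the moral graph of those ancestors. This is d-connection given $W$. For one target, then, completeness is generically equivalent to conditional dependence. For several targets the two-wave example shows that d-connection is not enough.

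If all variables are continuous, one generic set serves for all choices of $V,Z,W$, since there are finitely many. At such a law, covering describes all completeness statements, just as d-separation describes all conditional independences at a faithful law.

The criterion involves no dimension count: one continuous shadow variable can be complete for many continuous targets. Counting does matter for categorical variables, to which we now turn.

\section{Categorical shadow variables}\label{sec:cat}

Let every variable $j$ be categorical with $k_j$ categories, and put $k(C):=\prod_{j\in C}k_j$. For nonempty $U\subseteq V$, a \textit{route} is a sequence of distinct variables that starts in $U$, passes through zero or more hidden variables, and ends in $Z$, with any two consecutive terms in the family of a common member of $K(U)$. A \textit{$U$-cut} is a subset of $Z\cup L$ that meets every route. By Lemma~\ref{lem:greedy}, covering fails exactly when the empty set is an $\{i\}$-cut for some $i$.

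\begin{theorem}\label{thm:cat}
Let $\Gamma:=16^{|N|}$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $k(U)>k(C)$ for some nonempty $U\subseteq V$ and some $U$-cut $C$, then completeness fails at every $\theta$.
\item If $k(U)\le k(C)/\Gamma^{|C|}$ for all such $U$ and $C$, and $k_j\ge\Gamma$ for all $j\in Z\cup L$, then completeness holds at Lebesgue-almost every $\theta$.
\item If $Z$ covers $V$ given $W$, and $k_j>k(V)$ for all $j\in Z\cup L$, then completeness holds at Lebesgue-almost every $\theta$.
\end{enumerate}
\end{theorem}

For example, suppose that covering holds, that each target has $k$ categories, and that each variable in $Z\cup L$ has $m$. Let $\gamma$ be the maximum of $|U|/|C|$ over nonempty $U$ and $U$-cuts $C$. Then the smallest $m$ that allows completeness satisfies
\[
k^\gamma\le m\le\lceil\Gamma k^\gamma\rceil .
\]
Part (c) has no large constant. It makes precise the usual advice to choose a shadow variable with enough categories.

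Some slack in (b) is unavoidable. Let a hidden $L_2$ have root parents $L_1,Z_1,Z_2$, with $L_1$ hidden, and let targets $V_1,V_2$ each have parents $L_1,L_2$. Give every variable $k$ categories. Each cut contains $\{L_1,L_2\}$ or $\{Z_1,Z_2\}$, so (a) raises no objection. But $L_1\independent Z$, so the table $\P(L_1,L_2\mid Z)$ has rank at most $k^2-k+1$, and completeness fails.

\section{Self-connected missingness models}\label{sec:missing}

\subsection{Identification}

Let $Z$ and $W$ be fully observed, and let $R$ be the vector of response indicators of $V$. The graph $G$ now describes the substantive variables only.

\paragraph*{Assumption SV:}
\begin{align}
&R\independent Z\mid V,W,\tag{SV-1}\\
&\P(R=\rho\mid V,W)\text{ is bounded away from zero for every pattern }\rho.\tag{SV-2}
\end{align}
As in the combined model of \citet{NNYRS24}, each indicator may depend on every target, and the indicators may be arbitrarily dependent. A quantity is \textit{identified} at a law if it has the same value at every law that satisfies SV and has the same observed-data distribution.

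\begin{theorem}\label{thm:id}
Let $Z\cup L$ be continuous, and let the missingness mechanism be any that satisfies SV.
\begin{enumerate}[label=(\alph*),nosep]
\item If $Z$ covers $V$ given $W$, the law of $(V,W,Z,R)$ is identified at generic $\theta$.
\item If not, $\P(V\mid W)$ is identified at no $\theta$. Suppose in addition that the members of $V\cup W$ are pairwise adjacent, and that each of their hidden parents is also a parent of a member of $Z$. Then identification fails even among laws generated by $G$.
\item At generic $\theta$, the mean of a bounded $f(V,W)$ is identified if and only if $\E[ft]=0$ for every structural null function $t$.
\end{enumerate}
\end{theorem}

The step from completeness to identification is the standard one \citep{DH10}. That identified functionals are those orthogonal to the null space is also familiar \citep{ST06}. What Theorem~\ref{thm:main} adds is that the graph determines this space. The adjacency condition in (b) holds for $X,A,M,Y$ in the usual mediation model.

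\subsection{Relating to the examples}

Table~\ref{tab:med} applies the criterion with $V=\{M,Y\}$ and $W=\{X,A\}$. The conditions for the parallel and sequential models of \citet{NNYRS24} are checked by changing $V$ and $W$.

\begin{table}[h]
\centering
\caption{Shadow variables for $(M,Y)$ jointly. Every graph contains $M\to Y$, and $X,A$ precede all other variables. The variable $L$ is hidden.}\label{tab:med}
\medskip
\begin{tabular}{lll}
Position of the shadow & Arrows & Covers $(M,Y)$?\\\hline
downstream of both & $M\to Z\leftarrow Y$ & yes\\
midstream & $M\to Z\to Y$ & yes\\
upstream of both & $M\leftarrow Z\to Y$ & yes\\
cause of $M$ & $Z\to M$ & no ($Y$ stranded)\\
cause of $Y$ & $Z\to Y$ & no ($M$ stranded)\\
effect of $Y$ & $Y\to Z$ & no ($M$ stranded)\\
confounded with $Y$ & $Y\leftarrow L\to Z$ & no ($M$ stranded)\\
confounded effect of $Y$ & $Y\to Z$,\quad $Y\leftarrow L\to Z$ & yes\\
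a cause and an effect of $Y$ & $Z_1\to Y\to Z_2$ & yes\\\hline
\end{tabular}
\end{table}

The last two rows each combine two arrangements that fail separately. The first of them is the earnings example. The block $\{L,Y,Z\}$ is attached, and $Y$ cannot be summed because it has the child $Z$. So the family of $Y$, which contains $M$, survives all pruning. The unobserved cause is what makes the administrative record a shadow for both variables. In the last row $\gamma=1$, whereas a single shadow variable needs at least $k_Mk_Y$ categories.

In the two-wave example, $\{M\}$ and $\{Y_2\}$ are detached blocks. Once they are deleted, $Y_1$ has no remaining child and can be summed. This strands $M$. For any $s$ with $\int s\,dx_M=0$, the function
\[
t=\frac{s(M)}{p(M\mid X,A)\,p(Y_2\mid X,A,M,Y_1)}
\]
is null. By Theorem~\ref{thm:id}(b), the law of the three variables is unidentified even if the graph is known. Adding a direct effect of $M$ to the shadow variables restores covering.

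\section{Discussion}\label{sec:discussion}

Both conditions on a shadow variable can now be examined on the same graph, before any data are collected. If the criterion fails, the completeness assumption contradicts the graph. If it holds, the assumption has a generic justification of the kind that faithfulness has.

This justification has limits. When a target is continuous, polynomial kernels are dense and incomplete, so completeness is not an open property. This agrees with its untestability \citep{CSS13}, and our results give no rate of estimation. Restricted functional forms can fall in the exceptional set: a $Z$ that depends on $(M,Y)$ only through $M+Y$ is not complete for two continuous targets. We have also used densities bounded away from zero, without which the functions (\ref{eq:null}) need not be square-integrable.

We have not characterized the case where $Z\cup L$ mixes continuous and categorical variables. There Theorem~\ref{thm:main}(a) still gives a necessary condition. A sufficient one follows by moving the categorical members of $Z$ into $W$, and those of $L$ into $V$, since either move only strengthens the completeness requirement.

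\clearpage
\appendix
\noindent{\Large\textbf{APPENDIX}}

\section{Appendix to Section~\ref{sec:criterion} (A graphical criterion for completeness)}

\subsection{Pruning}\label{app:prune}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Call $Q\subseteq N$ \textit{$U$-stable} if all its blocks are attached and each member of $Q\cap(V\cup L)$ outside $U$ has a child in $Q$. Suppose $Q\subseteq K$ is $U$-stable. No member of $Q\setminus U$ can be summed from $K$. Each block of $Q$ lies in a block of $K$, which is therefore attached. So $Q$ survives every sequence that sums no member of $U$. A set at which such pruning stops is itself $U$-stable, and is therefore the largest $U$-stable set. This proves independence of the order. Monotonicity follows because a $U$-stable set is stable for every superset of $U$.

A sequence that strands $i$ does not sum $i$, so it ends at a superset of $K(\{i\})$. Hence $i\notin\fa(K(\{i\}))$. Conversely, if $i\notin\fa(K(\{i\}))$, the sequence producing $K(\{i\})$ strands $i$.
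\end{proof}

\begin{proof}[Proof of (\ref{eq:prune}) and Theorem~\ref{thm:main}(a)]
If $j\in K$ has no child in $K$, then $\theta_j$ is the only kernel of $K$ that involves $x_j$. Thus $\Phi_K=\Phi_{K\setminus j}$ if $j\in L$, and $\int\Phi_K\,dx_j=\Phi_{K\setminus j}$ if $j\in V$. A block $B$ shares no hidden variable with the rest of $K$, so $\Phi_K=\Phi_B\Phi_{K\setminus B}$. A block deleted after $j$ is summed does not involve $x_j$, so division by its $\Phi_B$ commutes with integration over $x_j$. Induction on the number of steps gives, for any sequence of steps from $K$ to $K'$,
\begin{equation}\label{eq:prune2}
\int\frac{\Phi_K}{F}\,dx_J=\Phi_{K'} .
\end{equation}
Since $\Phi_N=p$, this includes (\ref{eq:prune}). For $t$ as in (\ref{eq:null}), we get $\int tp\,dx_V=\int s\,\Phi_K\,dx_{V\setminus J}=0$ by integrating over $x_i$ first. Taking $s$ to be a nonzero centered polynomial in $x_i$ makes $t$ bounded, and nonzero at every value of $W$.
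\end{proof}

\subsection{All-or-none perturbations}\label{app:perturb}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
For $c<m$, let $\varphi_c$ be the Legendre polynomial on $[0,1]$ of degree $n_c=2^{c-1}(D+1)$. It is orthogonal to all polynomials of lower degree. Since $n_c>D+n_1+\dots+n_{c-1}$, the claim holds for all nonempty $T$ with $m\notin T$.

For $T\subseteq\{1,\dots,m-1\}$, including the empty set, let $\mathcal P_T:=\{e\prod_{c\in T}\varphi_c:\deg e\le D\}$. Its nonzero elements have degrees between $n_T:=\sum_{c\in T}n_c$ and $n_T+D$. The $n_T$ are distinct multiples of $D+1$, so the sum of the spaces $\mathcal P_T$ is direct. On this sum, define a linear functional that sends $e\,\varphi_1\cdots\varphi_{m-1}$ to $\int e$ and vanishes on the other summands. Let $\varphi_m$ be the element of this finite-dimensional space that represents the functional in the $L^2$ inner product. The claim then holds for all $T$ containing $m$.
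\end{proof}

We need some notation. A set $K$ is \textit{closed} if it contains $Z$ and every hidden parent of its members. The set $N$ is closed, and both pruning steps preserve closedness. A closed set is \textit{reduced} if all its blocks are attached and each of its hidden members has a child in it. Each $K(U)$ is reduced. For closed $K$ and reduced $Q\subseteq K$, define
\begin{align*}
S(K)&:=\{j\in V\cap K: j\text{ has no child in }K\},&
\bV(K)&:=(V\cap\fa(K))\cup W,\\
\mathcal H_Q&:=\{h\in L^2(x_{\bV(Q)}): h\text{ is centered in }S(Q)\},&
\Psi_{K,Q}&:=\int\prod_{c\in K\setminus Q}\theta_c\,dx_L\,dx_Z .
\end{align*}
Let $\mathcal R_K$ be the $L^2$ closure of the functions $\int\Phi_K\,g\,dx_Z$ with $g(x_Z,x_W)$ continuous. The space of null functions is the orthogonal complement of $\mathcal R_N$ in $L^2(x_{\bV})$.

For reduced $Q$ and $l\in Q\cap(Z\cup L)$, let $P_l:=\{c\in Q:l\in\fa(c)\}$, with one extra element $*$ added when $l\in Z$. Then $|P_l|\ge2$, because $P_l$ contains $l$ and either a child of $l$ or $*$. We use the following fact twice:
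\begin{equation}\label{eq:spread}
\text{if }T\subsetneq Q,\text{ then for some }l\text{ the set }(T\cup\{*\})\cap P_l\text{ is neither empty nor all of }P_l .
\end{equation}
To see this, take a block $B$ of $Q$ with $B\not\subseteq T$. If $B$ misses $T$, choose $l\in Z\cap\fa(B)$. Otherwise $B$ contains a linked pair with exactly one member in $T$, and we choose a hidden variable that their families share.

\begin{lemma}\label{lem:generic}
Let $Z\cup L$ be continuous. For generic $\theta$, we have $h\Psi_{K,Q}\in\mathcal R_K$ for all closed $K$, all reduced $Q\subseteq K$ and all $h\in\mathcal H_Q$.
\end{lemma}

\begin{proof}
There are finitely many pairs $(K,Q)$, so fix one.

\textit{Step 1: a countable family of products.} For $c\in\bV$, fix a centered polynomial $\sigma_c(x_c)$ that is nonzero almost everywhere. For a categorical variable, take the value $1$ at all points but one, and choose the last value to center it. Let $\sigma$ be the product of $\sigma_c$ over $c\in(Q\cap\bV)\setminus S(Q)$. For nonnegative integers $m_i$, consider
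\begin{equation}\label{eq:products}
h=\sigma\prod_{j\in S(Q)}\Big(x_j^{m_j}-\int x_j^{m_j}dx_j\Big)\prod_{i\in (V\cap\fa(Q))\setminus S(Q)}x_i^{m_i}.
\end{equation}
Multiplied by polynomials in $x_W$, these functions span a dense subspace of $\mathcal H_Q$. Indeed, they do so without the factor $\sigma$. If $u\in\mathcal H_Q$ is orthogonal to all of them, then $\sigma u$ is orthogonal to $\mathcal H_Q$. It also lies in $\mathcal H_Q$, as $\sigma$ is free of $x_{S(Q)}$. So $\sigma u=0$ and $u=0$. The space $\mathcal R_K$ is closed and stable under multiplication by polynomials in $x_W$, and $\Psi_{K,Q}$ is bounded. It therefore suffices to treat one function (\ref{eq:products}) at a time.

Each $i$ in the last product has a child in $Q$. Assign $x_i^{m_i}$ to one such child, and assign each other factor to its own variable. This writes $h=\prod_{c\in Q}h_c$, where $h_c$ is a polynomial in $x_{\fa(c)\cap\bV}$, centered in $c$ whenever $c\in\bV$.

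\textit{Step 2: open sets.} Let $\mathcal O_n$ be the set of $\theta$ for which some continuous $g$ gives
\[
\Big\|h\Psi_{K,Q}-\int\Phi_K\,g\,dx_Z\Big\|_2<1/n .
\]
For fixed $g$ the left side is continuous in $\theta$, so $\mathcal O_n$ is open. On $\bigcap_n\mathcal O_n$ we have $h\Psi_{K,Q}\in\mathcal R_K$. It remains to show that $\mathcal O_n$ is dense.

\textit{Step 3: density.} Polynomial kernels are dense in $\Theta$: approximate $\theta_c$ in $C^r$ by a polynomial $q$ and use $q+1-\int q\,dx_c$. So let $\theta$ consist of polynomials, and let $D$ be the sum of their degrees. For each $l\in Q\cap(Z\cup L)$, take polynomials $(\varphi_{c,l})_{c\in P_l}$ from Lemma~\ref{lem:switch}. Define
\[
\delta_c:=h_c\prod_{l\in\fa(c)\setminus\bV}\varphi_{c,l}(x_l)\quad(c\in Q),\qquad
g:=\prod_{l\in Z}\varphi_{*,l}(x_l).
\]
Each $\delta_c$ is a function of $x_{\fa(c)}$. It is centered in $c$, through $h_c$ if $c\in\bV$ and through $\varphi_{c,c}$ otherwise. Replace $\theta_c$ by $\theta_c+\varepsilon\delta_c$ for $c\in Q$. For small $\varepsilon$ this gives $\theta^\varepsilon\in\Theta$, with $\theta^\varepsilon\to\theta$ as $\varepsilon\to0$ and with $\Psi_{K,Q}$ unchanged. Expanding the product,
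\[
\int\Phi_K^{\varepsilon}\,g\,dx_Z=\sum_{T\subseteq Q}\varepsilon^{|T|}\int g\prod_{c\in T}\delta_c\prod_{c\in K\setminus T}\theta_c\;dx_L\,dx_Z .
\]
As a function of $x_l$, the integrand for $T$ is a polynomial of degree at most $D$ times the product of $\varphi_{c,l}$ over $c\in(T\cup\{*\})\cap P_l$. By (\ref{eq:spread}) and Lemma~\ref{lem:switch}, every term with $T\ne Q$ vanishes. For $T=Q$, the lemma removes the factors $\varphi_{c,l}$ one variable at a time. Hence
\[
\int\Phi_K^{\varepsilon}\,g\,dx_Z=\varepsilon^{|Q|}\,h\,\Psi_{K,Q}.
\]
Rescaling $g$ shows that $\theta^\varepsilon\in\mathcal O_n$ for all small $\varepsilon\ne0$.
\end{proof}

\subsection{The null space}

For closed $K$, let $\mathcal A_K$ be the set of $\mu\in L^2(x_{\bV(K)})$ such that, for every sequence of steps from $K$ to any $K'$, the function $\int(\mu/F)\,dx_J$ depends only on $x_{\bV(K')}$. It is a closed subspace, with three properties.
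\begin{enumerate}[label=(\roman*),nosep]
\item $\mathcal R_K\subseteq\mathcal A_K$, by (\ref{eq:prune2}).
\item For a step from $K$ to $K'$, the map $\mu\mapsto\int(\mu/F)\,dx_J$ sends $\mathcal A_K$ into $\mathcal A_{K'}$, because sequences can be concatenated.
\item $\mathcal A_N$ is the orthogonal complement of the structural null functions. Indeed, $\mu$ is orthogonal to the functions (\ref{eq:null}) for a given sequence and a given $i$ exactly when $\int(\mu/F)\,dx_J$ is free of $x_i$.
\end{enumerate}

\begin{lemma}\label{lem:decomp}
Let $\theta$ satisfy the conclusion of Lemma~\ref{lem:generic}. Let $K$ be closed and $U\subseteq S(K)$. Every $\mu\in\mathcal A_K$ that is centered in $U$ can be written as
\begin{equation}\label{eq:decomp}
\mu=\sum_{Q\text{ reduced},\ U\subseteq Q\subseteq K}h_Q\,\Psi_{K,Q},\qquad h_Q\in\mathcal H_Q .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|K|$ and, for fixed $K$, downward induction on $|U|$. Recall that for $u\in U$, the only kernel of $K$ involving $x_u$ is $\theta_u$.

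\textit{Case 1: a hidden $l\in K$ has no child in $K$.} Put $K':=K\setminus l$. Then $\mu\in\mathcal A_{K'}$ by (ii), and $\Psi_{K,Q}=\Psi_{K',Q}$ for $Q\subseteq K'$. The claim for $(K',U)$ gives (\ref{eq:decomp}).

\textit{Case 2: $K$ has a detached block $B$.} Put $K':=K\setminus B$. By (ii), $\mu=\Phi_B\nu$ with $\nu\in\mathcal A_{K'}$. Suppose some $u\in U$ lies in $B$. Then $u\notin\fa(K')$, so $\nu$ is free of $x_u$ and $0=\int\mu\,dx_u=\nu\int\Phi_B\,dx_u$. Positivity gives $\mu=0$. Otherwise $\Phi_B$ is free of $x_U$, so $\nu$ is centered in $U\subseteq S(K')$. Apply the claim for $(K',U)$ to $\nu$, and use $\Psi_{K,Q}=\Phi_B\Psi_{K',Q}$.

\textit{Case 3: $K$ is reduced and $U=S(K)$.} Then $\mu\in\mathcal H_K$ and $\Psi_{K,K}=1$, so one term suffices.

\textit{Case 4: $K$ is reduced and there is $j\in S(K)\setminus U$.} Put $K':=K\setminus j$. The function $\nu:=\int\mu\,dx_j$ lies in $\mathcal A_{K'}$ and is centered in $U$. By induction, $\nu=\sum h_Q\Psi_{K',Q}$ over reduced $Q$ with $U\subseteq Q\subseteq K'$. Set
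\[
\mu_1:=\sum h_Q\Psi_{K,Q}.
\]
No $h_Q$ involves $x_j$, so $\int\mu_1\,dx_j=\nu$. Each $u\in U$ lies in $S(Q)$ and does not occur in $\Psi_{K,Q}$, so $\mu_1$ is centered in $U$. By Lemma~\ref{lem:generic} and (i), $\mu_1\in\mathcal A_K$. Thus $\mu-\mu_1$ lies in $\mathcal A_K$ and is centered in $U\cup\{j\}$. Apply the claim for $(K,U\cup\{j\})$ to it, and add $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $K=N$ and $U=\emptyset$ in Lemma~\ref{lem:decomp}. With Lemma~\ref{lem:generic} this gives $\mathcal A_N\subseteq\mathcal R_N$, and (i) gives equality. Now take orthogonal complements and use (iii). Under covering there are no structural null functions, so the null space is zero. The stated equivalence follows from this, part (a), and the fact that a generic set is nonempty.
\end{proof}

\section{Appendix to Section~\ref{sec:cat} (Categorical shadow variables)}

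Completeness here means that, for each value $w$ of $W$, the matrix $p(v,w,z)$ with rows $v$ and columns $z$ has rank $k(V)$. Its minors are polynomials on the affine space of real, possibly signed, normalized kernels. For (b) and (c) it therefore suffices to fix $w$ and find one point of that space with full row rank.

\subsection{Proof of Theorem~\ref{thm:cat}(a)}

Prune to $K=K(U)$, with the corresponding $J$ and $F$. Fix values $x^0$ of the variables in $\bV\setminus(J\cup U)$. Let $I$ consist of $U$ and the hidden variables that can be reached from $U$ by route steps through $L\setminus C$. If $c\in K$ and $\fa(c)$ meets $I$, then $\fa(c)\setminus\bV\subseteq I\cup C$, because $C$ is a cut. The other kernels do not involve $I$. Summing the two groups separately gives
\[
\Phi_K(x_U,x^0,z)=\sum_{x_C}\alpha(x_U,x_C)\,\beta(x_C,z),
\]
where $\beta$ includes the indicator that $x_C$ and $z$ agree on $C\cap Z$. This matrix has rank at most $k(C)<k(U)$, so some nonzero $s(x_U)$ annihilates it. By (\ref{eq:prune}), $s(x_U)\,1\{x_{\bV\setminus(J\cup U)}=x^0\}/F$ is a nonzero null function.\qed

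\subsection{Proof of Theorem~\ref{thm:cat}(b)}

We perturb the uniform law, as \citet{Ev18} does to compute the dimension of a hidden variable model. We send bits along an integer flow, as \citet{CFSSM16} do for tensor networks. The additional work is to keep the kernels normalized and to keep different flows from interfering.

Label two categories of each target $0$ and $1$. A \textit{task} is a pair $\tau=(U,o)$ with $U\subseteq V$, possibly empty, and $o\in\{0,1\}^V$. For a given task write $Q=K(U)$, and note that $S(Q)\subseteq U$.

\textit{Step 1: routing.} Let $b_i:=\lceil\log_2k_i\rceil$ for $i\in V$, and $b_l:=\lceil\log_2(k_l/\Gamma)\rceil+|V|$ for $l\in Z\cup L$. Suppose $C\subseteq Z\cup L$ meets all routes for $U$ that start in a nonempty $U'\subseteq U$. Since $K(U')\subseteq K(U)$, it is a $U'$-cut. By hypothesis it is nonempty, and
\[
\sum_{l\in C}b_l\ge\log_2k(U')+|V|\ge\sum_{i\in U'}b_i .
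\]
The integer max-flow min-cut theorem then gives $b_i$ routes from each $i\in U$, with repetition allowed, such that at most $b_l$ of all these routes visit $l$.

Encode $x_i$ by $b_i$ bits, one for each of its routes. Give each route its own binary register at every variable of $Z\cup L$ that it visits. For each step of a route, take the indicator that the bits at its two ends agree, and assign it to a member of $Q$ whose family contains both ends. Let $f_c$ be the product of the indicators assigned to $c$. For a value $a$ of $x_U$, let $e_a$ indicate that the final registers of the routes spell $a$. Then
\begin{equation}\label{eq:route}
\sum_{\text{registers}}e_a\prod_{c\in Q}f_c=1\{x_U=a\}.
\end{equation}

\textit{Step 2: centering.} Put $\omega_0(x):=1\{x\neq0\}$ and $\omega_1(x):=1\{x=0\}$. Then $\omega_0(0)=\omega_1(1)=0$ and $\omega_0+\omega_1=1$. For each $c\in(V\cap Q)\setminus S(Q)$, choose a child $d\in Q$ and multiply $f_d$ by $\omega_{o_c}(x_c)$. Then center each $f_c$ with $c\in\bV\cap Q$ in its own variable, as follows.
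\begin{itemize}[nosep]
\item If $c\in S(Q)$, subtract the mean over $x_c$.
\item If $c\in V\setminus S(Q)$, change only the values at $x_c=o_c$.
\item If $c\in W$, multiply by a centered function of $x_c$ that equals $1$ at $w_c$.
\end{itemize}
Call the results $\tilde f_c$, with $\tilde f_c=f_c$ for $c\notin\bV$. These operations are linear in the variable's own coordinate, so they keep the factors $\omega$ of its parents. The changed values in the second item are thus multiplied by zero in the product. For $c\in S(Q)$, the variable $x_c$ occurs only in $f_c$. So at $x_W=w$, replacing $f_c$ by $\tilde f_c$ turns the right side of (\ref{eq:route}) into
\begin{equation}\label{eq:output}
\Pi\,1\{x_U=a\}\prod_{c\in(V\cap Q)\setminus S(Q)}\omega_{o_c}(x_c),
\end{equation}
where $\Pi$ subtracts the mean in each variable of $S(Q)$.

\textit{Step 3: separating the tasks.} For each task and each $l\in Q\cap(Z\cup L)$, define $P_l$ as in Appendix~\ref{app:perturb}. Reserve a set of categories of $l$ indexed by
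\[
\Big\{y\in\{-1,1\}^{P_l}:\prod_{c\in P_l}y_c=1\Big\}\times\{\text{values of the registers at }l\}.
\]
The sets for different tasks can be disjoint, since their total size is at most
\[
4^{|V|}\,2^{|N|}\,2^{b_l}\le2^{3|V|+|N|+1}k_l/\Gamma\le k_l .
\]
Let $\varphi_{\tau,c,l}$ equal $y_c$ on the set reserved for $\tau$, and zero elsewhere. The product of the $y_c$ over a nonempty proper subset of $P_l$ sums to zero over $y$, while the full product equals one. Define
\[
\delta_{\tau,c}:=\tilde f_c\prod_{l\in\fa(c)\setminus\bV}\varphi_{\tau,c,l}\quad(c\in Q),\qquad
\theta_c:=1+\sum_\tau\delta_{\tau,c},\qquad
g_{\tau,a}:=e_a\prod_{l\in Z}\varphi_{\tau,*,l},
\]
with $\delta_{\tau,c}=0$ for $c\notin Q$. Each $\delta_{\tau,c}$ is centered in $c$, so the $\theta_c$ are normalized.

Expand $\int g_{\tau,a}\prod_c\theta_c\,dx_L\,dx_Z$. A term chooses, for each $c$, either the constant $1$ or a task. In a nonzero term, all factors that involve a given $x_l$ belong to one task, and if there are any, they exhaust that task's $P_l$. So if $c$ chooses a task $\tau'$, its whole block for $\tau'$ does too. That block is attached and shares a variable with $g_{\tau,a}$, which forces $\tau'=\tau$. By (\ref{eq:spread}), all of $Q$ must choose $\tau$. Exactly one term remains, and it is a positive multiple of (\ref{eq:output}).

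\textit{Step 4: spanning.} The column space of $p(\cdot,w,\cdot)$ therefore contains every function (\ref{eq:output}). Summing over $o$, it contains $\Pi\,1\{x_U=a\}$ for all $a$. It thus contains every function of $x_U$ that is centered in $U$. As $U$ ranges over the subsets of $V$, these span all functions of $x_V$, by the analysis-of-variance decomposition.\qed

\subsection{Proof of Theorem~\ref{thm:cat}(c)}

Under covering, all cuts are nonempty. So (b) applies if every variable in $Z\cup L$ is given $\Gamma k(V)$ categories, and some minor of order $k(V)$ is then nonzero. We reduce the categories of one $l\in Z\cup L$ at a time, writing kernels as probability tables.

Fix a category $x^0$ of $l$. For each other category $x$, multiply $\theta_l(x\mid\cdot)$ by a real number $\lambda_x$, and adjust $\theta_l(x^0\mid\cdot)$ to keep the normalization. Each matrix entry is affine in $\lambda$. The minor is thus a nonzero polynomial in $\lambda$ of degree at most $k(V)$, and any one of its monomials involves at most $k(V)$ of the $\lambda_x$. Setting all other $\lambda_x$ to zero leaves a nonzero polynomial, and we choose values at which it does not vanish. Now at most $k(V)+1$ categories of $l$ carry mass. Categories without mass can be removed or added without changing the rank. This gives a point of full row rank for any prescribed $k_j>k(V)$.\qed

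\section{Appendix to Section~\ref{sec:missing} (Self-connected missingness models)}

Write $\pi_\rho:=\P(R=\rho\mid V,W)$, and let $\mathbf 1$ and $\mathbf 0$ be the patterns with all and no targets observed. Primes refer to a competing law that satisfies SV and has the same observed-data distribution.

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Equality of the complete-case distributions gives $p'=p\,(1+t)$, where $t:=\pi_{\mathbf 1}/\pi'_{\mathbf 1}-1$ is a bounded function of $(V,W)$. Equality of the laws of $(Z,W)$ makes $t$ a null function. By Theorem~\ref{thm:main}, $t=0$ at generic $\theta$. Equality of the laws of $(Z,W,R)$ then makes each $\pi'_\rho-\pi_\rho$ null, and so zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
Let $t$ be a bounded nonzero null function. Define a law of $(V,W,Z,R)$ with density
\begin{equation}\label{eq:alt}
p\,\pi_\rho\ \text{ for }\rho\ne\mathbf 0,\qquad p\,(\pi_{\mathbf 0}+\varepsilon t)\ \text{ for }\rho=\mathbf 0 .
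\end{equation}
For small $\varepsilon\ne0$ this is a probability law that satisfies SV. Since $\int tp\,dx_V=0$, its observed-data distribution is unchanged. Its density of $V$ given $W$ is the original one times $1+\varepsilon t$.

Now assume the additional conditions, and take a sequence that strands $i$. A member of $\bV$ with a hidden parent is linked to a member of $Z$, so it never lies in a detached block. Each deleted block is therefore either a single member of $\bV$ with all its parents in $\bV$, or a set $B$ of hidden variables, for which $\Phi_B=1$. So $F=\prod_{d\in\Delta}\theta_d$ for a set $\Delta\subseteq\bV\setminus J$ that contains $i$. Let $c$ be the last member of $\Delta$ in a topological order. With the centered polynomials from the proof of Lemma~\ref{lem:generic}, take $s=\sigma_i$ if $c=i$ and $s=\sigma_i\sigma_c$ otherwise.

The null function $t=s/F$ involves only $c$ and earlier members of $\bV$, all of which are parents of $c$. Also $\int\theta_c\,t\,dx_c=0$, since no other factor of $F$ involves $x_c$. Thus $\theta_c(1+\varepsilon t)$ is a kernel for small $\varepsilon$, and $G$ generates the density $p\,(1+\varepsilon t)$ of the substantive variables under (\ref{eq:alt}).
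\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(c)]
As in (a), every competitor has $p'=p\,(1+t)$ with $t$ null, so it changes the mean of $f$ by $\E[ft]$. If this vanishes for structural null functions, it vanishes for all null functions, by Theorem~\ref{thm:main}(b). Conversely, suppose $\E[ft]\ne0$ for some $t$ of the form (\ref{eq:null}). Approximating $s$ by a polynomial centered in $i$, we may take $t$ bounded. The law (\ref{eq:alt}) then changes the mean of $f$.
\end{proof}

\end{document}
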